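# The maximal growth of increasing stepsizes in the subgradient extragradient method for monotone affine problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuong and Vinh designed a subgradient extragradient method whose stepsizes are eventually nondecreasing and have a finite limit. We determine how fast eventually nondecreasing stepsizes $\lambda_k$ can grow under any rule, for the method without inertia on solvable, unconstrained, monotone affine problems. Suppose that the linear part has no eigenvalue of argument $\pm\pi/3$, the starting point is not a solution, and the iterates are bounded. Then
$$\limsup_{N\to\infty}\frac{2}{N^2}\sum_{k=1}^N\lambda_k\le\frac{2-\pi/\sqrt3}{\tau},$$
where $\tau\in(0,\infty]$ is an exponential type determined by the operator and the starting point. If $\tau$ is finite, which requires infinite dimension, the stepsizes $\lambda_k=(2-\pi/\sqrt3)k/\tau$ attain the bound. They give strong convergence with residual $O(N^{-3/2})$. The Volterra operator is extremal. For this operator, the exponent $3/2$ is optimal among eventually nondecreasing stepsizes with bounded iterates, whereas the original rule without inertia has worst-case exponent at most $1/2$.

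**Keywords** Subgradient extragradient method · Increasing stepsizes · Equilibrium problem · Monotone operator · Volterra operator · Exponential type

**Mathematics Subject Classification (2010)** 47H05 · 47J25 · 47G10 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $A:\mathcal H\to\mathcal H$ a bounded linear operator and $b\in\mathcal H$. For the bifunction $f(x,y)=\langle Ax-b,y-x\rangle$ and the feasible set $C=\mathcal H$, the equilibrium problem reads:
$$\text{Find }x^*\in\mathcal H\text{ with }f(x^*,y)\ge0\ \ \forall y\in\mathcal H,\quad\text{that is,}\quad Ax^*=b. \tag{1}$$
We work with the following conditions:

(A1) $A$ is monotone, i.e., $\langle Ax,x\rangle\ge0$ for all $x\in\mathcal H$;

(A2) problem (1) has a solution;

(A3) the complexification of $A$ has no eigenvalue of the form $te^{\pm i\pi/3}$ with $t>0$.

Conditions (A1) and (A2) imply conditions (C1)–(C6) of Anh, Thuong and Vinh [1]. Condition (A3) excludes steps that annihilate an eigenvector exactly. It is needed only for our upper bounds on the stepsizes.

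For problem (1), the half-space in the subgradient extragradient method [1, 3] is the whole space. Without inertia, the method therefore coincides with that of Korpelevich [9].

**Algorithm 1.1** (Subgradient extragradient method for (1) with arbitrary stepsizes)

**Step 0.** Take a point $x^1\in\mathcal H$ that is not a solution, and put $k=1$.

**Step 1.** Select $\lambda_k>0$ by any rule and compute
$$y^k=x^k-\lambda_k(Ax^k-b),\qquad x^{k+1}=x^k-\lambda_k(Ay^k-b).$$
Increase $k$ by one and repeat Step 1.

The classical analysis requires $\lambda_k<1/\|A\|$. Yang and Liu [18] avoided this constant by means of nonincreasing adaptive stepsizes, and Ngamkhum et al. [11] allowed summable increases. Building on Hoai et al. [7], the authors of [1] proposed the rule
$$\lambda_{k+1}=\begin{cases}\mu_1\delta_k/\eta_k,&\text{if }\lambda_k\eta_k>\mu_0\delta_k,\\(1+\epsilon_k)\lambda_k,&\text{otherwise,}\end{cases} \tag{2}$$
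where $0<\mu_1<\mu_0<1/2$, $\epsilon_k>0$ and
$$\eta_k=\langle Ax^k-Ay^k,x^{k+1}-y^k\rangle,\qquad \delta_k=\|x^k-y^k\|^2+\|y^k-x^{k+1}\|^2.$$
For $\sum\epsilon_k<\infty$, they proved that the iterates converge weakly and that the stepsizes are eventually nondecreasing [1, Lemma 3.2 and Theorem 3.1]. The second property is the distinguishing feature of their method. However, these stepsizes always have a finite limit. This raises the following question.

> **Question.** *On a given problem, how fast can eventually nondecreasing stepsizes grow without destroying convergence, and how much is gained by such growth?*

We answer it for Algorithm 1.1. From now on, $x^*$ is the solution nearest to $x^1$. Put $u=x^1-x^*$ and
$$\ell=\limsup_{N\to\infty}\frac2{N^2}\sum_{k=1}^N\lambda_k,\qquad \tau=\limsup_{n\to\infty}\big(n!\,\|A^nu\|\big)^{1/n},\qquad \kappa=2-\frac\pi{\sqrt3}=0.1862\ldots$$
Thus $\ell=c$ when $\lambda_k=ck$. Under (A1)–(A3) we prove the following.

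1. Some nondecreasing unbounded sequence of stepsizes gives convergence if and only if $\|A^nu\|^{1/n}\to0$.
2. Every eventually nondecreasing sequence of stepsizes with bounded iterates satisfies $\ell\le\kappa/\tau$. This is a statement about a single trajectory, so it covers all adaptive rules, including those with full knowledge of the problem.
3. If $\tau<\infty$, the stepsizes $\lambda_k=\kappa k/\tau$ give strong convergence with residual $O(N^{-3/2})$.
4. For the Volterra operator, no rule with eventually nondecreasing stepsizes and bounded iterates has a worst-case residual exponent above $3/2$. For rule (2) with summable $\epsilon_k$, the exponent is at most $1/2$.

We also give an example in which rule (2) itself, with $\epsilon_k=1/k$, generates linearly growing stepsizes. Inertia is not treated, and for nonlinear operators we obtain only a local form of the upper bound.

For constant stepsizes below the reciprocal of the Lipschitz constant, the standard residual rate is $O(N^{-1/2})$; see Gorbunov et al. [5]. Recent adaptive methods allow the stepsizes to increase [12, 14], and Shen and Kılınç-Karzan [14] obtain the last-iterate rate $o(N^{-1/2})$. Wu et al. [17] accelerate the extragradient method on min-max problems with linear structure by drawing on power-law distributions of stepsizes. These are guarantees over classes of problems. Our results identify the growth limit of each individual problem, and our faster rate concerns only problems with $\tau<\infty$.

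The closest earlier results that we know come from operator theory and concern powers of a fixed operator. Let $V$ be the Volterra operator on $L^2[0,1]$. Tsedenbayar [16] showed that $\|V(I-V)^N\|$ has order $N^{-1/2}$. Lyubich [10] characterized the power-bounded analytic functions of $V$, and his theorem implies that every constant stepsize gives bounded iterates when $A=V$. Sharp universal constants for quasinilpotent operators also appear in Kalton et al. [8]. We are not aware of earlier results on products whose parameters tend to infinity as they do here.

Section 2 collects the tools. Section 3 proves the bound on stepsize growth, and Section 4 shows that it is attained. Section 5 treats the Volterra equation and compares the rates.

## 2 Preliminaries

Throughout, (A1) and (A2) hold. Since $A+A^*$ is positive semidefinite, $Av=0$ implies $(A+A^*)v=0$, and similarly for $A^*$. Hence $\ker A=\ker A^*$. The subspace $(\ker A)^\perp=\overline{\operatorname{ran}A}$ is invariant under $A$ and contains $u\ne0$. Restricting to this subspace, we may assume that $A$ is injective with dense range. We pass to the complexification whenever complex scalars occur.

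Put
$$q(z)=1-z+z^2,\qquad P_N(z)=\prod_{k=1}^Nq(\lambda_kz),\qquad P_0=1.$$
The errors $u^k=x^k-x^*$ satisfy
$$u^{k+1}=q(\lambda_kA)u^k,\qquad u^{N+1}=P_N(A)u.$$
The zeros of $q$ are $e^{\pm i\pi/3}$. Consequently,
$$|q(z)|\ge(|z|-1)^2\quad\forall z\in\mathbb C. \tag{3}$$
We also have $q(t)\ge t$ for real $t$.

Define $g(t)=-\ln q(t)$ for $0\le t\le1$ and $g(t)=0$ for $t>1$. On $[0,1]$ the function $g$ is concave, because $2q(t)>(2t-1)^2$ there. Its values at the endpoints are zero, and its one-sided derivatives there are $g'(0)=1$ and $g'(1)=-1$. It follows that $g$ is $1$-Lipschitz on $[0,\infty)$, and that $0\le g(t)\le\min\{t,1\}$ and $-\ln q(t)\le g(t)$ for $t\ge0$. Integration by parts gives
$$\int_0^1g(t)\,dt=\int_0^1\frac{2(t-1/2)^2}{q(t)}\,dt=2-\frac32\int_0^1\frac{dt}{q(t)}=\kappa. \tag{4}$$

The Volterra operator on $L^2[0,1]$ is $(Vv)(t)=\int_0^tv(r)\,dr$. Its norm is $2/\pi$; see [6].

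The exponential type of an entire function $G(s)=\sum a_ns^n$ with values in a Hilbert space is
$$\limsup_{r\to\infty}\frac1r\ln\max_{|s|=r}\|G(s)\|=\limsup_{n\to\infty}\big(n!\,\|a_n\|\big)^{1/n}.$$
As in the scalar case [2], the equality follows from the Cauchy estimates and Stirling's formula.

The first two lemmas are classical. The first is the Lumer–Phillips theorem, applied to the maximal monotone operator $A^{-1}$.

**Lemma 2.1** (See [13, Chapter 1]) *The operator $-A^{-1}$ generates a strongly continuous semigroup of contractions $S(t)$, $t\ge0$, commuting with $A$. For every $v\in\mathcal H$,*
$$\frac d{dt}S(t)Av=-S(t)v,\qquad A(I-sA)^{-1}v=\int_0^\infty e^{st}S(t)v\,dt\quad(\operatorname{Re}s<0).$$
*In particular, the operators $A(\varepsilon I+A)^{-1}$ are contractions and tend strongly to $I$ as $\varepsilon\downarrow0$.*

**Lemma 2.2** (Paley–Wiener, see [2, Chapter 6]) *If the Fourier transform of $\psi\in L^2(\mathbb R)$ extends to an entire function of exponential type at most $T$, then $\psi=0$ almost everywhere outside $[-T,T]$.*

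We shall study the power series
$$F(s)=\sum_{n=0}^\infty s^nA^{n+1}u.$$
It is entire if and only if $\|A^nu\|^{1/n}\to0$, and this holds whenever $\tau<\infty$. If $F$ is entire, its exponential type is $\tau$ and $(I-sA)F(s)=Au$ for all $s$. Lemma 2.1 then yields
$$F(s)=\int_0^\infty e^{st}S(t)u\,dt\quad(\operatorname{Re}s<0),\qquad \|F(s)\|\le\|u\|\quad(\operatorname{Re}s\le-1). \tag{5}$$

The next lemma compares $A$ with $V$. Its proof uses the classical translation model of a contraction semigroup; see [15].

**Lemma 2.3** *Let $\tau<\infty$ and $E=\ker S(\tau)$. Then $\tau>0$, $u\in E$, and $AE$ is a dense subspace of $E$. For every polynomial $p$,*
$$\|p(A)v\|\le\|p(\tau V)\|\,\|v\|\quad\forall v\in E. \tag{6}$$
*In particular, $\|Au\|\le(2\tau/\pi)\|u\|$.*

*Proof* Fix $w\in\mathcal H$. Put $\psi(t)=e^{-t}\langle S(t)u,w\rangle$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. By (5), the Fourier transform of $\psi$ is $\omega\mapsto\langle F(-1-i\omega),w\rangle$. Lemma 2.2 and continuity give $\psi(\tau)=0$. Hence $S(\tau)u=0$, and $\tau>0$ because $u\ne0$.

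The space $E$ is invariant under $A$ and $(\varepsilon I+A)^{-1}$. By Lemma 2.1, $AE$ is dense in $E$.

Let $Q=(A+A^*)^{1/2}$. For $v\in E$, define $Jv\in L^2([0,1];\mathcal H)$ by
$$(Jv)(t)=\sqrt\tau\,QS(\tau(1-t))v.$$
Lemma 2.1 gives $\frac d{dt}\|S(t)Av\|^2=-\|QS(t)v\|^2$. Integrating over $[0,\tau]$, we obtain $\|Jv\|=\|Av\|$.

The function $JAv$ vanishes at $t=0$ and has derivative $\tau Jv$. Thus $JA=\tau VJ$. Expansion in an orthonormal basis shows that $p(\tau V)$ has the same norm on vector-valued and on scalar functions. Therefore
$$\|p(A)Av\|=\|Jp(A)v\|=\|p(\tau V)Jv\|\le\|p(\tau V)\|\,\|Av\|.$$
Density gives (6). The last assertion is the case $p(z)=z$. □

We also need to know that $F$ realizes its type near every large positive number. This is a weak form of the Ahlfors–Heins theorem [2, Chapter 7], and we include a direct proof.

**Lemma 2.4** *Suppose that $F$ is entire and*
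$$\liminf_{r\to\infty}\frac1r\ln\max_{|s|=r}\|F(s)\|<\infty.$$
*Then $\tau<\infty$. Moreover, there are real numbers $s(r)\le r$ such that*
$$\lim_{r\to\infty}\frac{s(r)}r=1,\qquad\liminf_{r\to\infty}\frac{\ln\|F(s(r))\|}r\ge\tau.$$

*Proof* The function $U(s)=\ln(\|F(s-1)\|/\|u\|)$ is subharmonic. By (5), $U\le0$ on the closed left half-plane. By hypothesis, there is $K>0$ such that $U\le Kr$ on $|s|\le r$ for arbitrarily large $r$. For these $r$, the maximum principle in the right half-disc gives
$$U(s)\le\frac{2Kr}\pi\arg\frac{r+is}{r-is}=\frac{2Kr}\pi\arctan\frac{2r\operatorname{Re}s}{r^2-|s|^2}.$$
Letting $r\to\infty$, we find
$$a:=\sup_{\operatorname{Re}s>0}\frac{U(s)}{\operatorname{Re}s}\le\frac{4K}\pi.$$
Hence $\tau\le\max\{a,0\}<\infty$. Since $\tau>0$ by Lemma 2.3, we have $\tau\le a$.

Fix $\delta\in(0,1)$ and put $\Delta=[1-\delta,1]$. We claim that, for every large $r$, some $s\in r\Delta$ satisfies $U(s)>(a-\delta)s$. Suppose instead that $U(s)\le(a-\delta)s$ on $r_n\Delta$ for a sequence $r_n\to\infty$. Consider
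$$h(s)=\int_\Delta\ln\Big|\frac{s+t}{s-t}\Big|\,dt\qquad(\operatorname{Re}s\ge0).$$
This function is continuous and bounded, is harmonic off $\Delta$, and vanishes on the imaginary axis and at infinity. Choose $\gamma>0$ with $\gamma h\le\delta(1-\delta)$. The function
$$U(s)-a\operatorname{Re}s+\gamma r_nh(s/r_n)$$
is subharmonic in the right half-plane slit along $r_n\Delta$. Its upper limits on the imaginary axis, on the slit and at infinity are nonpositive, so it is nonpositive throughout.

For fixed $s$, we have $r_nh(s/r_n)\to2\operatorname{Re}s\int_\Delta dt/t$. It follows that
$$U(s)\le\Big(a-2\gamma\int_\Delta\frac{dt}t\Big)\operatorname{Re}s\qquad(\operatorname{Re}s>0),$$
contrary to the definition of $a$. This proves the claim. To obtain $s(r)$, let $\delta$ tend to zero sufficiently slowly as $r\to\infty$, and subtract $1$ from the point given by the claim. □

The last lemma of this section is responsible for the exact constant in Section 4.

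**Lemma 2.5** *For $0\le\rho\le1$ and $|\phi|\le\pi/2$,*
$$|q(\rho e^{i\phi})|\le\exp\Big(-g(\rho)\cos\phi-\tfrac12(1-\cos\phi)\rho^2(1-\rho^2)\Big)\le1.$$

*Proof* With $t=\cos\phi$, we have
$$|q(\rho e^{i\phi})|^2=p(t):=1-\rho^2+\rho^4-2\rho(1+\rho^2)t+4\rho^2t^2.$$
On $[0,1]$, the second derivative of $p(t)-e^{-2tg(\rho)}$ is at least $8\rho^2-4g(\rho)^2\ge0$. This function equals $-\rho^2(1-\rho^2)$ at $t=0$ and vanishes at $t=1$. By convexity,
$$p(t)\le e^{-2tg(\rho)}-(1-t)\rho^2(1-\rho^2)\le e^{-2tg(\rho)}\big(1-(1-t)\rho^2(1-\rho^2)\big).$$
Now use $1-y\le e^{-y}$ and take square roots. □

## 3 Stepsize growth and its limit

We first show that a bounded trajectory with unbounded stepsizes controls the function $F$. The tool is Newton's interpolation series for the resolvent (see [4] for the scalar theory), with nodes at the zeros of the polynomials $P_N$.

**Lemma 3.1** *Assume (A1)–(A3). If $\lambda_k\to\infty$ and $\{x^k\}$ is bounded, then $F$ is entire, and there is a constant $K$ such that*
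$$\|F(s)\|\le K(1+|s|)\sum_{k=0}^\infty\frac1{|P_k(1/s)|} \tag{7}$$
*for all nonzero $s$ outside the set $Z=\{\lambda_ke^{\pm i\pi/3}:k\ge1\}$.*

*Proof* For such $s$, put $z_k=\lambda_k/s$ and $W_k(s)=z_k^2(I+sA)-z_kI$. Then $q(z_k)I-q(\lambda_kA)=(I-sA)W_k(s)$, so
$$\frac{u^k}{P_{k-1}(1/s)}-\frac{u^{k+1}}{P_k(1/s)}=(I-sA)\frac{W_k(s)u^k}{P_k(1/s)}. \tag{8}$$
We have $\|W_k(s)\|\le(2+|s|\|A\|)\max\{1,|z_k|^2\}$. If $|z_k|\ge3$, then (3) gives $|q(z_k)|\ge\frac49|z_k|^2\ge4$. Treating the cases $|z_k|<3$ and $|z_k|\ge3$ separately, we get
$$\frac{\|W_k(s)\|}{|P_k(1/s)|}\le9(2+|s|\|A\|)\Big(\frac1{|P_k(1/s)|}+\frac1{|P_{k-1}(1/s)|}\Big). \tag{9}$$
Since $\lambda_k\to\infty$, the set $Z$ has no finite accumulation point, and the series
$$X(s)=\sum_{k=1}^\infty\frac{W_k(s)u^k}{P_k(1/s)}$$
converges locally uniformly outside $Z\cup\{0\}$. Summing (8) yields
$$(I-sA)X(s)=u. \tag{10}$$

Let $s_0\in Z$. For large $n$, the function $P_n(1/s)X(s)$ extends holomorphically near $s_0$, so $X$ has at most a pole there. By (10), the leading Laurent coefficient at a pole would be an eigenvector of $A$ with eigenvalue $1/s_0$. Condition (A3) excludes this, and the singularity is removable.

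Near the origin, (10) gives $X(s)=\sum_{n\ge0}s^nA^nu$. Hence $X$ is entire and $F=AX$. Inequality (7) follows from (9) and the boundedness of $\{u^k\}$. □

We can now prove the upper bound. We use the convention $\kappa/\infty=0$.

**Theorem 3.1** *Assume (A1)–(A3). Suppose that the stepsizes of Algorithm 1.1 are eventually nondecreasing and that $\{x^k\}$ is bounded. Then $\lambda_N=O(N)$ and*
$$\limsup_{N\to\infty}\frac2{N^2}\sum_{k=1}^N\lambda_k\ \le\ \frac\kappa\tau\ \le\ \Big(\frac4\pi-\frac2{\sqrt3}\Big)\frac{\|x^1-x^*\|}{\|Ax^1-b\|}. \tag{11}$$

*Proof* The second inequality follows from Lemma 2.3. Put $\Lambda_N=\sum_{k\le N}\lambda_k$. Since $N\lambda_N\le\Lambda_{2N}$ for large $N$, the estimate $\lambda_N=O(N)$ follows from (11). It remains to prove $\ell\le\kappa/\tau$.

We may assume $\ell>0$. Then $\lambda_k\to\infty$ and Lemma 3.1 applies. For all large $N$, we have $\lambda_k\le\lambda_N$ when $k\le N$ and $\lambda_k\ge\lambda_N$ when $k\ge N$.

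**Step 1.** We show that $\tau<\infty$. Since $N\lambda_N\ge\Lambda_N$ for large $N$, there is $c>0$ with $\lambda_N\ge cN$ infinitely often. For a large such $N$, put $\rho=\lambda_N/6$. For every $\lambda>0$,
$$\frac1\rho\int_\rho^{2\rho}\ln^+\frac1{|1-\lambda/r|}\,dr\le\frac1\rho\int_{\mathbb R}\ln^+\frac{2\rho}{|r-\lambda|}\,dr=4.$$
Hence some $r\in[\rho,2\rho]$ satisfies
$$\sum_{k=1}^N\ln^+\frac1{|1-\lambda_k/r|}\le4N.$$
On the circle $|s|=r$, inequality (3) gives $|P_k(1/s)|^{-1}\le e^{8N}$ for $k\le N$, and $|q(\lambda_k/s)|\ge4$ for $k>N$. By (7),
$$\max_{|s|=r}\|F(s)\|\le K(1+r)(N+2)e^{8N}.$$
As $N\le6r/c$, the hypothesis of Lemma 2.4 holds. Thus $0<\tau<\infty$.

**Step 2.** We show that, as $N\to\infty$,
$$\tau\lambda_N\le\sum_{k=1}^Ng\Big(\frac{\lambda_k}{\lambda_N}\Big)+o(N). \tag{12}$$
Let $s_N=s(\lambda_N-1)$ be given by Lemma 2.4. For $k>N$, we have
$$q(\lambda_k/s_N)\ge\lambda_k/s_N\ge1+1/s_N.$$
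Since $-\ln q\le g$ and $g\ge0$, it follows that
$$\sum_{k=0}^\infty\frac1{P_k(1/s_N)}\le(N+1+s_N)\exp\sum_{k=1}^Ng\Big(\frac{\lambda_k}{s_N}\Big).$$
Replacing $s_N$ by $\lambda_N$ in the last sum changes it by at most $N(\lambda_N/s_N-1)=o(N)$. Combining (7) with Lemma 2.4, we obtain
$$(\tau-o(1))\lambda_N\le\sum_{k=1}^Ng\Big(\frac{\lambda_k}{\lambda_N}\Big)+o(N).$$
Because $g\le1$, this implies $\lambda_N=O(N)$. Hence (12) holds and $\ell<\infty$.

**Step 3.** We compare the stepsizes with a linear sequence. By the definition of $\ell$,
$$\Lambda_k\le\tfrac12\ell k^2+o(N^2)\quad\text{uniformly for }k\le2N. \tag{13}$$
From now on, $N$ runs through a subsequence on which $\Lambda_N=\frac12\ell N^2+o(N^2)$. Fix $\delta\in(0,1)$ and put $m=\lfloor\delta N\rfloor$. Then
$$\Lambda_N-\Lambda_{N-m}\le m\lambda_N\le\Lambda_{N+m}-\Lambda_N.$$
Together with (13), this gives
$$\ell(1-\delta/2)-o(1)\le\lambda_N/N\le\ell(1+\delta/2)+o(1).$$
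Since $\delta$ is arbitrary, $\lambda_N/N\to\ell$ along the subsequence.

Put $d_k=\lambda_k/\lambda_N-k/N$ and $D_k=d_1+\dots+d_k$. By (13), $D_k\le o(N)$ uniformly for $k\le N$. By the choice of the subsequence, $D_N=o(N)$. Concavity of $g$ on $[0,1]$ and summation by parts give
$$\begin{aligned}\sum_{k=1}^N\Big[g\Big(\frac{\lambda_k}{\lambda_N}\Big)-g\Big(\frac kN\Big)\Big]&\le\sum_{k=1}^Ng'\Big(\frac kN\Big)d_k\\&=-D_N+\sum_{k=1}^{N-1}\Big[g'\Big(\frac kN\Big)-g'\Big(\frac{k+1}N\Big)\Big]D_k\le o(N).\end{aligned}$$
The last inequality holds because the differences of $g'$ are nonnegative and sum to at most $2$. By (4) and (12), we conclude that $\tau\ell N\le\kappa N+o(N)$. □

**Remark 3.1** Condition (A3) cannot be omitted. If $A$ is the rotation of $\mathbb R^2$ by $\pi/3$ and $\lambda_1=1$, then $x^2=x^*$ and the later stepsizes are arbitrary. The proof uses only that none of the numbers $e^{\pm i\pi/3}/\lambda_k$ is an eigenvalue.

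**Remark 3.2** In finite dimension an injective operator is invertible, so $\|A^nu\|^{1/n}\not\to0$ and $\tau=\infty$. By Lemma 3.1, under (A3), eventually nondecreasing stepsizes with bounded iterates must then have a finite limit, as they do in [1].

The bound extends locally to nonlinear variational inequalities. Let $C\subset\mathcal H$ be closed and convex, and let $G:\mathcal H\to\mathcal H$. We write $\operatorname{proj}$ for the metric projection. The subgradient extragradient method without inertia is
$$y^k=\operatorname{proj}_C(x^k-\lambda_kG(x^k)),\qquad x^{k+1}=\operatorname{proj}_{T_k}(x^k-\lambda_kG(y^k)),$$
where $T_k=\{x:\langle x^k-\lambda_kG(x^k)-y^k,x-y^k\rangle\le0\}$.

**Corollary 3.1** *Let $G$ be pseudomonotone on $C$ and Fréchet differentiable at a zero $\bar x\in\operatorname{int}C$. Assume that $A=G'(\bar x)$ is nonzero and satisfies (A3). Fix an eventually nondecreasing sequence of stepsizes. If there is $M$ such that $\|x^k-\bar x\|\le M\|x^1-\bar x\|$ for all $k$ and all $x^1$ near $\bar x$, then*
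$$\ell\le\Big(\frac4\pi-\frac2{\sqrt3}\Big)\frac1{\|A\|}.$$

*Proof* Pseudomonotonicity gives $\langle G(x),x-\bar x\rangle\ge0$ on $C$, so $A$ is monotone. Fix $N$. If $x^1$ is close enough to $\bar x$, then $x^k-\lambda_kG(x^k)\in C$ and $T_k=\mathcal H$ for $k\le N$. By the chain rule, the map $x^1\mapsto x^{N+1}$ has derivative $P_N(A)$ at $\bar x$. Hence $\|P_N(A)\|\le M$ for every $N$. Apply Theorem 3.1 with $b=0$ to each nonzero $u\in(\ker A)^\perp$, and take the infimum of $\|u\|/\|Au\|$. □

## 4 Strong convergence with unbounded stepsizes

We now show that the first bound in (11) is attained whenever $\tau<\infty$. In view of Lemma 2.3, it suffices to estimate polynomials of $V$. In this section, $K$ denotes absolute constants.

**Lemma 4.1** *Let $\lambda_k=ck$. The estimate*
$$\|V^jP_N(V)\|\le K\,(cN^{3/2})^{-j}\qquad(N\ge1)$$
*holds for $j=0,1$ if $0<c\le\kappa$, and for $j=2$ if $0<c\le\kappa/2$.*

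*Proof* The case $N=1$ is immediate. Let $N\ge2$ and $r=cN$. By (4) and the Lipschitz continuity of $g$,
$$\sum_{k=1}^Ng(k/N)\ge\kappa N-1.$$
We also have
$$\sum_{k=1}^N\frac{k^2}{N^2}\Big(1-\frac{k^2}{N^2}\Big)=\frac{2N}{15}-\frac1{6N}+\frac1{30N^3}\ge\frac N{12}.$$
For $s=re^{i\phi}$ with $|\phi|\le\pi/2$, Lemma 2.5 with $\rho=k/N$ therefore gives
$$|P_N(1/s)|\le\exp\Big(1-\kappa N\cos\phi-\frac N{24}(1-\cos\phi)\Big). \tag{14}$$
For $s=i\omega$ with $|\omega|\ge r$, the same lemma with $\rho=(r/|\omega|)(k/N)\le k/N$ gives
$$|P_N(1/s)|\le\exp\Big(-\frac{Nr^2}{24\omega^2}\Big). \tag{15}$$

Let $v\in C_c^\infty(0,1)$ and $\hat v(s)=\int_0^1e^{-st}v(t)\,dt$. The function $\hat v$ is entire and decays rapidly in vertical strips. On the half-line, integration corresponds to division of the Laplace transform by $s$. By Laplace inversion and Cauchy's theorem,
$$(V^jP_N(V)v)(t)=\frac1{2\pi i}\int_\Gamma e^{st}s^{-j}P_N(1/s)\hat v(s)\,ds\qquad(0\le t\le1).$$
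Here $\Gamma$ is oriented upward and consists of the two rays $\{i\omega:|\omega|\ge r\}$ and the right semicircle of radius $r$.

By Plancherel's theorem and (15), the contribution of the rays has $L^2$ norm at most
$$\sup_{\omega\ge r}\omega^{-j}e^{-Nr^2/(24\omega^2)}\,\|v\|\le Kr^{-j}N^{-j/2}\|v\|.$$

On the semicircle, put $\sigma=r\cos\phi$. By the Cauchy–Schwarz inequality, the function $t\mapsto e^{st}\hat v(s)$ has norm at most
$$\frac{\sinh\sigma}\sigma\|v\|\le e^\sigma\min\{1,1/\sigma\}\|v\|$$
in $L^2[0,1]$. By (14), the contribution of the semicircle has norm at most
$$Kr^{-j}\|v\|\int_{-\pi/2}^{\pi/2}\min\Big\{r,\frac1{\cos\phi}\Big\}\exp\Big(-(\kappa-c)N\cos\phi-\frac N{24}(1-\cos\phi)\Big)d\phi.$$
For $|\phi|\le\pi/3$, we use $\cos\phi\ge1/2$ and $1-\cos\phi\ge\phi^2/4$. On the remaining range, the integrand is at most $Ne^{-N/48}$. Since $C_c^\infty(0,1)$ is dense in $L^2[0,1]$, we arrive at
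$$\|V^jP_N(V)\|\le Kr^{-j}\Big(N^{-j/2}+N^{-1/2}e^{-(\kappa-c)N/2}+Ne^{-N/48}\Big).$$
In each of the stated cases, the expression in parentheses is at most $KN^{-j/2}$. □

**Theorem 4.1** *Assume (A1), (A2) and $\tau<\infty$. Let $\lambda_k=ck$ with $0<c\le\kappa/\tau$. Then the iterates of Algorithm 1.1 converge strongly to $x^*$, and for all $N\ge1$,*
$$\|x^{N+1}-x^*\|\le K\|x^1-x^*\|,\qquad\|Ax^{N+1}-b\|\le\frac{K\|x^1-x^*\|}{c\,N^{3/2}},$$
*where $K$ is an absolute constant.*

*Proof* Apply (6), and then Lemma 4.1 with $c\tau$ in place of $c$. For every $v\in E$ we obtain
$$\|P_N(A)v\|\le K\|v\|,\qquad\|AP_N(A)v\|\le\frac{K\tau\|v\|}{c\tau N^{3/2}}.$$
Taking $v=u$ gives both estimates. Moreover, the operators $P_N(A)$ are uniformly bounded on $E$ and tend to zero on its dense subspace $AE$. Hence $P_N(A)u\to0$. □

Slower unbounded growth is possible under a weaker condition. The proof combines Korpelevich's inequality [9] with the standard renorming by powers of an operator.

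**Theorem 4.2** *Assume (A1), (A2) and $\|A^nu\|^{1/n}\to0$. Then there is a nondecreasing sequence $\lambda_k\to\infty$ for which the iterates of Algorithm 1.1 converge strongly to $x^*$.*

*Proof* Let $Y=\{v\in\mathcal H:\|A^nv\|^{1/n}\to0\}$. This subspace is invariant under $A$ and $(\varepsilon I+A)^{-1}$. For each integer $m\ge1$, define a norm on $Y$ by
$$\|v\|_m^2=\sum_{n=0}^\infty(2m)^{2n}\|A^nv\|^2.$$
Then $\|v\|\le\|v\|_m$ and $\|Av\|_m\le\|v\|_m/(2m)$. By Lemma 2.1 and dominated convergence, $AY$ is dense in $Y$ for each of these norms.

With $y=v-\lambda Av$, we have
$$\|q(\lambda A)v\|^2=\|v\|^2-2\lambda\langle Ay,y\rangle-\lambda^2\|Av\|^2+\lambda^4\|A^2v\|^2.$$
Apply this identity to each $A^nv$, use (A1), and sum with the weights $(2m)^{2n}$. For $0<\lambda\le m$, the result is
$$\|q(\lambda A)v\|_m^2\le\|v\|_m^2-\tfrac34\lambda^2\|Av\|_m^2. \tag{16}$$
Summing (16) along an orbit shows that $\|q(\lambda A)^nAv\|_m\to0$ as $n\to\infty$. By density and (16), $\|q(\lambda A)^nv\|_m\to0$ for all $v\in Y$.

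We choose the stepsizes in stages $m=1,2,\dots$. In stage $m$, take at least one step of size $m$, and continue until $\|u^k\|_{m+1}\le1/m$. Each stage is finite by the preceding paragraph. By (16), $\|u^k\|\le\|u^k\|_{m+1}\le1/m$ throughout stage $m+1$. Thus $u^k\to0$. □

Combining these theorems with Lemma 3.1 and Theorem 3.1, we obtain exact criteria.

**Corollary 4.1** *Assume (A1)–(A3).*

(i) *Algorithm 1.1 converges for some nondecreasing unbounded sequence of stepsizes if and only if $\|A^nu\|^{1/n}\to0$.*

(ii) *For $\lambda_k=ck$ with $c>0$, the iterates converge strongly if $c\tau\le2-\pi/\sqrt3$, and are unbounded otherwise.*

## 5 Application to the Volterra equation

In this section, $\mathcal H=L^2[0,1]$, $A=V$ and $b=0$. We have
$$\langle Vv,v\rangle=\tfrac12\Big(\int_0^1v(t)\,dt\Big)^2,\qquad\|V^n\|\le\frac1{n!},$$
where the second relation follows from Young's convolution inequality. Thus $V$ is monotone and has no nonzero eigenvalue, so (A1)–(A3) hold. The unique solution is $x^*=0$, and $\tau\le1$ for every starting point.

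**Example 5.1** By Theorem 4.1, the stepsizes
$$\lambda_k=\Big(2-\frac\pi{\sqrt3}\Big)k$$
give strong convergence from every starting point, with $\|Vx^{N+1}\|\le KN^{-3/2}\|x^1\|$. For $x^1(t)=\cos(\pi t/2)$, we have $\|Vx^1\|=(2/\pi)\|x^1\|$, so both inequalities in (11) are equalities. Taking $G=V$ and $C=\mathcal H$ shows that the constant in Corollary 3.1 is also attained.

To compare rates, we use the starting points
$$x^1(t)=t^{\beta-1/2},\qquad0<\beta<1/2. \tag{17}$$
The next estimate does not depend on how the stepsizes are selected.

**Lemma 5.1** *Let $x^1$ be given by (17) and let $M\ge1$. There are $c_0>0$ and $N_0$, depending only on $\beta$ and $M$, with the following property. Suppose that $N\ge N_0$ and $1\le L\le N^2$. If $\lambda_k\le L$ for $k\le N$ and $\|x^k\|\le M$ for $k\le N+1$, then*
$$\|Vx^{N+1}\|\ge c_0\big[NL(L+\ln N)\big]^{-(1+\beta)/2}.$$

*Proof* Put $\Omega=[NL(L+\ln N)]^{1/2}$ and $\sigma=12\ln N$. Let $s=\sigma+i\omega$ with $\Omega\le\omega\le2\Omega$. For large $N$ we have $\Omega^2\le2N^5$ and $L\le|s|\le3\Omega$.

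Write $\hat v(s)=\int_0^1e^{-st}v(t)\,dt$ for $v\in\mathcal H$. Integration by parts gives
$$\big|\widehat{Vv}(s)-s^{-1}\hat v(s)\big|=\big|s^{-1}e^{-s}(Vv)(1)\big|\le N^{-12}\|v\|.$$
Applying this to $x^k$ and $Vx^k$, we obtain
$$\big|\widehat{x^{k+1}}(s)-q(\lambda_k/s)\widehat{x^k}(s)\big|\le3L^2MN^{-12}.$$
By Lemma 2.5, $|q(\lambda_k/s)|\le1$. These errors therefore add up without amplification, and
$$\big|\widehat{Vx^{N+1}}(s)-s^{-1}P_N(1/s)\widehat{x^1}(s)\big|\le4NL^2MN^{-12}\le4MN^{-7}. \tag{18}$$

Next,
$$|q(\lambda_k/s)|\ge1-\operatorname{Re}\frac{\lambda_k}s-\frac{\lambda_k^2}{|s|^2}\ge1-\frac{L\sigma+L^2}{\Omega^2}\ge1-\frac{12}N.$$
Hence $|P_N(1/s)|\ge e^{-13}$ for large $N$. Extending the integral that defines $\widehat{x^1}$ to $(0,\infty)$ gives
$$\big|\widehat{x^1}(s)-\Gamma(\beta+\tfrac12)s^{-\beta-1/2}\big|\le N^{-12},$$
where $\Gamma$ now denotes the gamma function.

Since $\Omega^{-\beta-3/2}\ge\Omega^{-2}\ge N^{-5}/2$, it follows from (18) that
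$$|\widehat{Vx^{N+1}}(s)|\ge c_1\Omega^{-\beta-3/2}$$
for large $N$, with $c_1>0$ depending only on $\beta$. Plancherel's theorem, applied to $e^{-\sigma t}(Vx^{N+1})(t)$, now yields
$$\|Vx^{N+1}\|^2\ge\frac1{2\pi}\int_\Omega^{2\Omega}|\widehat{Vx^{N+1}}(\sigma+i\omega)|^2\,d\omega\ge\frac{c_1^2}{2\pi}\Omega^{-2-2\beta}.\qquad\square$$

**Theorem 5.1** *Apply Algorithm 1.1 to $Vx=0$ from the starting point (17).*

(i) *If the stepsizes and the iterates are bounded, then there is $c_0>0$ such that, for all large $N$,*
$$\|Vx^{N+1}\|\ge c_0(N\ln N)^{-(1+\beta)/2}.$$
*This applies to rule (2) whenever $\sum\epsilon_k<\infty$.*

(ii) *If the stepsizes are eventually nondecreasing and the iterates are bounded, then there is $c_0>0$ such that, for all large $N$,*
$$\|Vx^{N+1}\|\ge c_0N^{-3(1+\beta)/2}.$$

(iii) *Let $\beta<1/3$, and use rule (2) with $\epsilon_k=1/k$. If $\lambda_1$ is small enough in terms of $\beta$ and $\mu_0$, then $\lambda_k=k\lambda_1$ for every $k$. In this case $x^k\to0$ strongly and $\|Vx^{N+1}\|=O(N^{-3/2})$.*

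*Proof* (i) Apply Lemma 5.1 with a fixed $L$. For rule (2) with summable $\epsilon_k$, the stepsizes and the iterates are bounded by [1, Lemma 3.2 and Theorem 3.1].

(ii) By Theorem 3.1, there is $K\ge1$ with $\lambda_k\le Kk$ for all $k$. Apply Lemma 5.1 with $L=KN$.

(iii) We have $x^k-y^k=\lambda_kVx^k$ and $x^{k+1}-y^k=\lambda_k^2V^2x^k$. Therefore
$$\eta_k=\lambda_k^3\|V^2x^k\|^2,\qquad\delta_k=\lambda_k^2\|Vx^k\|^2+\lambda_k^4\|V^2x^k\|^2.$$
The second branch of (2) is taken exactly when
$$\lambda_k\|V^2x^k\|\le\nu\|Vx^k\|,\qquad\text{where }\nu=\sqrt{\mu_0/(1-\mu_0)}. \tag{19}$$

Consider the trajectory with the prescribed stepsizes $\lambda_k=ck$, where $0<c\le\kappa/2$. We show that it satisfies (19) for every $k$ when $c$ is small.

If $\lambda_k\le\nu$, then (19) follows from $\|V\|\le1$. Otherwise, write $k=N+1$. Then $N+1>\nu/c$, so $N$ is as large as we wish when $c$ is small. Put $L=\lambda_{N+1}/\nu$, so that
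$$1<L\le(N+1)/\nu\le N^2.$$
By Lemma 4.1, the iterates have a bound independent of $c$. Lemmas 4.1 and 5.1 give
$$\lambda_{N+1}\|V^2x^{N+1}\|\le\frac{K_1}{LN},\qquad\|Vx^{N+1}\|\ge\frac1{K_2}\,(NL^2\ln N)^{-(1+\beta)/2},$$
where the constants $K_i$ depend only on $\beta$ and $\mu_0$. Consequently,
$$\frac{\lambda_{N+1}\|V^2x^{N+1}\|}{\|Vx^{N+1}\|}\le K_1K_2L^\beta N^{(\beta-1)/2}\ln N\le K_3N^{(3\beta-1)/2}\ln N.$$
Since $\beta<1/3$, the right-hand side is at most $\nu$ for all $N>\nu/c-1$, provided that $c$ is small enough.

By induction, rule (2) with $\lambda_1=c$ generates this trajectory, because $(1+1/k)ck=c(k+1)$. Theorem 4.1 gives the convergence and the rate. □

**Remark 5.1** Suppose that a rule for Algorithm 1.1 achieves $\|Vx^N\|=O(N^{-p})$ from every starting point. Letting $\beta\downarrow0$ in Theorem 5.1, we see that $p\le1/2$ for rule (2) with summable $\epsilon_k$. Likewise, $p\le3/2$ for every rule with eventually nondecreasing stepsizes and bounded iterates. Example 5.1 attains $p=3/2$.
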